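# The Weakest Jordan-Product Test for Error Bounds of the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen (2007) obtained a global error bound for the second-order cone complementarity problem under the uniform $P^*$-property. Like strong monotonicity and the uniform Cartesian and Jordan $P$-properties, this hypothesis applies a homogeneous, order-preserving test, possibly depending on $\xi$, to the product $(\zeta-\xi)\circ(F(\zeta)-F(\xi))$. We consider normalized lower semicontinuous tests that relax strong monotonicity, and ask which of them guarantee the bound for all continuous mappings. We answer this for all such tests on products of second-order cones, and for the convex ones on every symmetric cone: they are exactly those dominated by one explicit test. On a single second-order cone of dimension at least three, it is the $P^*$ test on the boundary of the cone and the Jordan $P$ test elsewhere. Every other test in these families admits a smooth Lipschitz mapping with an arc of solutions. For any given continuous merit function, it also admits a smooth Lipschitz mapping with a unique solution and no local Hölder error bound.

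**Keywords** Error bounds · Jordan products · Merit functions · Second-order cones · Symmetric cones · Uniform $P^*$-property

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Given a continuous $F:V\to V$, the symmetric cone complementarity problem asks for $\zeta\in V$ with

$$(\zeta,F(\zeta))\in\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K:\langle x,y\rangle=0\}.\tag{1}$$

When all simple factors of $V$ have rank at most two, $\mathcal K$ is a product of second-order cones $\mathcal K^n$, and (1) is the second-order cone complementarity problem (SOCCP). Using the trace inner product in place of the Euclidean one affects only constants below.

A merit function has the form $\psi(\zeta,F(\zeta))$, where $\psi\ge0$ vanishes exactly on $\mathcal C$. With $(\cdot)_+$ denoting projection onto $\mathcal K$, two basic choices are

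$$R(x,y)=\|(x\circ y)_+\|+\|(-x)_+\|+\|(-y)_+\|,$$
$$G(x,y)=\max\{0,\langle x,y\rangle\}+\|(-x)_+\|+\|(-y)_+\|.$$

They satisfy $G\le\sqrt r\,R$. For strongly monotone SOCCPs, $G$ bounds a multiple of the squared distance to the solution [2, 3]. Chen [1, Propositions 3.1 and 3.2] assumed only the uniform $P^*$-property, drawing on [4–6], and showed that a solution $\zeta^*$ satisfies

$$\tau\|\zeta-\zeta^*\|^2\le R(\zeta,F(\zeta))\qquad\forall\zeta\in V\tag{2}$$

for some $\tau>0$. His error bounds for the modified Yamashita–Fukushima and Luo–Tseng merit functions follow directly from (2).

Several neighboring hypotheses have been studied. The uniform Jordan $P$-property gives existence of solutions [5], but $P$-type properties need not give uniqueness on nonpolyhedral cones [7]. The Cartesian $P$-property was introduced in [8], and its uniform version yields global error bounds; see, for example, [9]. Kong, Tunçel and Xiu [10] test the product against a fixed frame and obtain uniqueness when $F$ is also monotone. Error bounds under conditions of other kinds appear in [11, 12]. We know of no earlier result that locates the point at which such hypotheses stop implying (2).

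The purpose of this paper is to locate that point among hypotheses of the form

$$\Phi\big(\xi,(\zeta-\xi)\circ(F(\zeta)-F(\xi))\big)\ge\rho\|\zeta-\xi\|^2\qquad\forall\zeta,\xi\in V,\tag{3}$$

where $\rho>0$ and $\Phi$ is a *test* in the sense of Definition 2.1. A larger test gives a weaker hypothesis. In Sect. 2 we define an explicit test $\Phi^\sharp$, which dominates the $P^*$ and Cartesian tests. Section 3 shows that $\Phi^\sharp$ gives (2) on every symmetric cone. Section 4 constructs counterexamples for every test that exceeds $\Phi^\sharp$ anywhere, by any amount, provided that $\mathcal K$ is a product of second-order cones or the test is convex. Theorem 4.1 states the resulting characterization.

## 2 Preliminaries

We write $L_xy=x\circ y$, and $x\preceq y$ for $y-x\in\mathcal K$. The simple factors of $V$ are $V^1,\dots,V^m$, with ranks $r_j$, and $x^j$ is the component of $x$ in $V^j$. For an idempotent $p$, let $V(p,i)$ be the eigenspace of $L_p$ for $i\in\{1,\frac12,0\}$. The following facts are standard; see [13, Chaps. III–IV] and [4].

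**Property 2.1**

(a) $L_x$ is self-adjoint and $\|L_x\|\le\|x\|$. It is positive semidefinite for $x\in\mathcal K$ and positive definite for $x\in\operatorname{int}\mathcal K$. If $(x,y)\in\mathcal C$, then $x\circ y=0$.

(b) $V$ is the orthogonal sum of the three spaces $V(p,i)$. The spaces $V(p,1)$ and $V(p,0)$ are subalgebras that annihilate and operator commute with each other. Multiplication by their elements preserves $V(p,\frac12)$, and the orthogonal projections onto them preserve $\mathcal K$.

(c) If $x,x'\in V(p,1)$, then $L_{x\circ x'}=L_xL_{x'}+L_{x'}L_x$ on $V(p,\frac12)$.

(d) If $u,u'$ are orthogonal primitive idempotents in one simple factor, there is $w$ with $u\circ w=u'\circ w=w/2$ and $w^2=u+u'$.

In the situation of (d), direct multiplication shows that

$$u_\sigma=\cos^2\!\sigma\;u+\sin^2\!\sigma\;u'+\sin\sigma\cos\sigma\;w\tag{4}$$

is a path of primitive idempotents in $V(u+u',1)$ from $u$ to $u'$, and that $u-u'\in V(u_{\pi/4},\frac12)$.

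The *support* $p$ of $\xi\in\mathcal K$ is the sum of the members of a Jordan frame of $\xi$ with positive eigenvalues. Its *kernel idempotent* is $c=e-p$. If $(\xi,\eta)\in\mathcal C$, then $\eta\in V(p,0)$.

**Lemma 2.1** *Let $\xi\in\mathcal K$ have support $p$. For each $x\in\mathcal K$ near $\xi$ there are an idempotent $p'$ and a decomposition $x=x'+s$ with*

$$x'\in\mathcal K\cap V(p',1),\qquad s\in\mathcal K\cap V(p',0),\qquad \|p'-p\|+\|s\|=O(\|x-\xi\|).$$

*The kernel idempotent of $x$ lies in $V(p',0)$.*

*Proof* If $\xi=0$, take $p'=0$. Otherwise let $\mu$ be the least positive eigenvalue of $\xi$, and let $f$ be a Lipschitz function equal to $0$ below $\mu/3$ and to $1$ above $2\mu/3$. For $x$ near $\xi$, the element $p'=f(x)$ is an idempotent. Spectral decompositions $x=\sum\lambda_iu_i$ and $\xi=\sum\mu_jv_j$ give

$$\|f(x)-f(\xi)\|^2=\sum_{i,j}(f(\lambda_i)-f(\mu_j))^2\langle u_i,v_j\rangle\le\operatorname{Lip}(f)^2\|x-\xi\|^2 .$$

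Put $x'=p'\circ x$ and $s=x-x'$, and use $p\circ\xi=\xi$. □

**Definition 2.1** A *test* is a function $\Phi:V\times V\to\mathbb R$ such that

- (T1) $\Phi(\xi,sZ+te)=s\Phi(\xi,Z)+t$ for $s\ge0$ and $t\in\mathbb R$;
- (T2) $\Phi(\xi,Z)\le\Phi(\xi,Z')$ whenever $Z\preceq Z'$;
- (T3) $\Phi(\xi,Z)\ge\operatorname{tr}(Z)/r$;
- (T4) $\Phi(\cdot,Z)$ is lower semicontinuous.

The test is *convex* if every $\Phi(\xi,\cdot)$ is convex. A continuous $F$ has the *uniform $\Phi$-property* if (3) holds for some $\rho>0$.

Condition (T3) ensures that strongly monotone mappings qualify. Conditions (T1) and (T2) give

$$\Phi(\xi,Z)\le\lambda_{\max}(Z),\qquad|\Phi(\xi,Z)-\Phi(\xi,Z')|\le\|Z-Z'\|.\tag{5}$$

Thus a test is jointly lower semicontinuous. Condition (T4) is only a normalization: by (5), passing to the lower semicontinuous envelope in $\xi$ preserves (T1)–(T3) and leaves unchanged the set of continuous mappings satisfying (3).

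The convex tests

$$\operatorname{tr}(Z)/r,\qquad \Phi^{\rm car}(Z)=\max_j\operatorname{tr}(Z^j)/r_j,\qquad\lambda_{\max}(Z)$$

define strong monotonicity, the uniform Cartesian $P$-property and the uniform Jordan $P$-property, respectively.

The uniform $P^*$-property is (3) with $\max_i\langle u_i,Z\rangle$ in place of $\Phi(\xi,Z)$, where $\{u_i\}$ is a Jordan frame of $\xi$. It is the uniform $\Phi^*$-property for

$$\Phi^*(\xi,Z)=\max_q\ \langle q,Z\rangle/\operatorname{tr}q,$$

where $q$ ranges over the spectral idempotents belonging to the distinct eigenvalues of each $\xi^j$.

To see this, note that every frame of $\xi$ is the only frame of some elements arbitrarily close to $\xi$. For continuous $F$, the $P^*$ inequality therefore holds for all frames of $\xi$. The minimum of $\max_i\langle u_i,Z\rangle$ over these frames is $\Phi^*(\xi,Z)$, because each $q$ splits into primitive idempotents on which $\langle\cdot,Z\rangle$ is constant. This is the usual equal-diagonal argument: rotate two members with values on opposite sides of the mean by (4) until one attains the mean, and repeat. Finally, $\Phi^*$ satisfies (T4), since each $q$ is a limit of sums of spectral idempotents along any sequence tending to $\xi$.

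**Definition 2.2** For $\xi\notin\mathcal K$, let $B(\xi)=\{a\in\mathcal K:\operatorname{tr}a=1\}$. For $\xi\in\mathcal K$ with kernel idempotent $c$, let $B(\xi)$ consist of those $a\in\mathcal K$ of trace one such that, for every $j$ with $c^j\neq0$, there is a scalar $\alpha_j$ with

$$a^j\circ c^j=\alpha_jc^j,\qquad a^j\circ\xi^j+\alpha_j\xi^j\in\mathcal K.\tag{6}$$

Define

$$\Phi^\sharp(\xi,Z)=\max_{a\in B(\xi)}\langle a,Z\rangle .$$

The set $B(\xi)$ is compact and convex, and it contains $e/r$. The first condition in (6) says that $a^j=a_1+\alpha_jc^j$ with $a_1\in V(p^j,1)$, and it forces $0\le\alpha_j\le1$. Each element $q/\operatorname{tr}q$ above lies in $B(\xi)$. Consequently

$$\Phi^{\rm car}\le\Phi^*\le\Phi^\sharp,\qquad\Phi^\sharp(0,\cdot)=\Phi^{\rm car}.\tag{7}$$

For $\mathcal K=\mathcal K^n$ with $n\ge3$, the definition reads

$$\Phi^\sharp(\xi,Z)=\begin{cases}\Phi^*(\xi,Z),&\xi\in\partial\mathcal K^n,\\ \lambda_{\max}(Z),&\xi\notin\partial\mathcal K^n.\end{cases}\tag{8}$$

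The next identity explains the second condition in (6).

**Lemma 2.2** *Let $\xi\in\mathcal K$ have support $p$ and kernel idempotent $c$. Let $a=a_1+\alpha c$ with $a_1\in V(p,1)$. Then*

$$2\langle a\circ w,\xi\circ w\rangle=\langle a\circ\xi+\alpha\xi,\;w^2\rangle\qquad\forall w\in V(p,\tfrac12).$$

*Proof* Put $a'=a_1+\alpha p$. Then $a'\circ w=a\circ w$ and $a'\circ\xi=a\circ\xi+\alpha\xi$. The right side is $\langle L_{a'\circ\xi}w,w\rangle$, so Property 2.1(c) applies. □

**Lemma 2.3** *$\Phi^\sharp$ is a convex test.*

*Proof* Only (T4) needs proof. Since $\Phi^\sharp=\lambda_{\max}$ off the closed set $\mathcal K$, it suffices to consider $\xi_k\to\xi$ within $\mathcal K$. Elements

$$a=(\bar a+\varepsilon e)/(1+r\varepsilon),\qquad \bar a\in B(\xi),\quad\varepsilon>0,$$

are dense in $B(\xi)$. We show that each is a limit of elements of $B(\xi_k)$, working in one factor at a time and normalizing the trace afterwards.

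In a factor with $c=0$, take $a_k=a$. In any other factor, $b=a\circ\xi+\alpha\xi$ dominates a positive multiple of $\xi$, so $b+c$ is an interior point of the cone. Split $\xi_k=\xi_k'+s_k$ by Lemma 2.1, with idempotent $p_k$. Let $a_k'$ be the projection of $a$ onto $V(p_k,1)$, and put $a_k=a_k'+\alpha(e-p_k)$.

Then $a_k\in\mathcal K$, $a_k\to a$, and $a_k$ satisfies the first condition in (6) at $\xi_k$. Moreover,

$$a_k\circ\xi_k+\alpha\xi_k=b_k+2\alpha s_k,\qquad b_k:=a_k'\circ\xi_k'+\alpha\xi_k'\in V(p_k,1).$$

Since $b_k+e-p_k\to b+c$, this element lies in $\mathcal K$ for large $k$, and so does its projection $b_k$. This gives the second condition in (6). □

## 3 A Sufficient Condition for Error Bounds

The proof in [1] pairs the Jordan product with an element $a$ such that $a\circ\zeta^*$ and $a\circ F(\zeta^*)$ lie in $\mathcal K$. Condition (6) does not require $a\circ\zeta^*\in\mathcal K$. We therefore use a local second-order estimate, and obtain the global statement from a degree count.

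**Lemma 3.1** *Let $(x_k,y_k)\to(\xi,\eta)\in\mathcal C$ and $0<t_k\to0$. Suppose that $\|x_k-\xi\|=O(t_k)$ and $G(x_k,y_k)=o(t_k^2)$. Then*

$$\limsup_{k\to\infty}\ t_k^{-2}\,\Phi^\sharp\big(\xi,(x_k-\xi)\circ(y_k-\eta)\big)\le0 .$$

*Proof* We omit the index $k$. Projecting $x$ and $y$ onto $\mathcal K$ moves them by $o(t^2)$. We may thus assume that $x,y\in\mathcal K$ and $\langle x,y\rangle=o(t^2)$. The same then holds in each simple factor.

It suffices to estimate, in one factor, the pairing of the product with the component $a=a_1+\alpha c$ of an element of $B(\xi)$. We take $\alpha=0$ if $c=0$. All estimates will be uniform in $a$.

Put $d=x-\xi$, and let subscripts denote components in the spaces $V(p,i)$, where $p$ is the support of $\xi$. Then

$$\langle a,d\circ(y-\eta)\rangle=\langle a_1\circ d_1,y_1\rangle+\langle a\circ d_{1/2},y_{1/2}\rangle+\alpha\langle x_0,y-\eta\rangle.\tag{9}$$

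Since $0\le L_x\le\|x\|I$ and $y^2\preceq\|y\|y$, we have

$$\|x\circ y\|^2\le\|x\|\langle x,y^2\rangle\le\|x\|\|y\|\langle x,y\rangle=o(t^2).$$

Hence $\xi\circ y+\eta\circ d=x\circ y-d\circ(y-\eta)=o(t)$. Taking components gives

$$\xi\circ y_1=o(t),\qquad \xi\circ y_{1/2}+\eta\circ d_{1/2}=o(t).$$

The operator $L_\xi$ is positive definite on $V(p,1)\oplus V(p,\frac12)$. So $y_1=o(t)$, and the first term of (9) is $o(t^2)$.

Write $d_{1/2}=L_\xi u$ with $u\in V(p,\frac12)$. On that space, $L_\eta$ is positive semidefinite and commutes with both $L_\xi$ and $L_a=L_{a_1}+\frac\alpha2I$. Thus $y_{1/2}=-L_\eta u+o(t)$. With $w=L_\eta^{1/2}u$, the second term of (9) equals

$$-\langle a\circ w,\xi\circ w\rangle+o(t^2).$$

By Lemma 2.2 and (6), this is at most $o(t^2)$. The term is absent when $c=0$.

For the third term, split $x=x'+s$ by Lemma 2.1. We have $x'\preceq\|x\|p'$ and $\|p-p'\|^2=\langle p,e-p'\rangle+\langle c,p'\rangle$. Therefore

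$$\|x'_0\|\le\langle c,x'\rangle\le\|x\|\,\|p-p'\|^2=O(t^2).$$

Also $p\circ s=(p-p')\circ s=O(t^2)$, so $s-s_0=O(t^2)$. It follows that $x_0=s+O(t^2)$. Since $0\preceq s\preceq x$ and $y\to\eta$,

$$\langle x_0,y-\eta\rangle=\langle s,y-\eta\rangle+o(t^2)\le\langle x,y\rangle+o(t^2)=o(t^2).\qquad\square$$

**Proposition 3.1** *Let $\mathcal K$ be any symmetric cone, and let $F$ be continuous with the uniform $\Phi^\sharp$-property. Then (1) has exactly one solution $\zeta^*$, and (2) holds for some $\tau>0$. If $V$ is simple, (2) also holds with $G$ in place of $R$.*

*Proof* The solutions are the zeros of the natural map $N_F(\zeta)=\zeta-(\zeta-F(\zeta))_+$. We use its Brouwer degree in the standard way; compare [5, 14].

*Step 1: every solution is isolated and has index one.* Let $\xi$ be a solution and put $\eta=F(\xi)$. We claim that some neighborhood of $\xi$ contains no other solution for any of the mappings $F+\kappa(\cdot-\xi)$ with $\kappa\ge0$.

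Otherwise there are $x_k=\xi+d_k\to\xi$ with $d_k\ne0$, and $y_k=F(x_k)+\kappa_kd_k$, such that $(x_k,y_k)\in\mathcal C$. Complementarity gives $\langle d_k,y_k-\eta\rangle\le0$. Hence

$$\kappa_k\|d_k\|\le\|F(x_k)-\eta\|\to0,$$

and so $y_k\to\eta$. By (T2) and (3),

$$\Phi^\sharp(\xi,d_k\circ(y_k-\eta))\ge\rho\|d_k\|^2 .$$

This contradicts Lemma 3.1 and proves the claim.

Multiplying a mapping by a positive scalar does not change its solutions. The natural maps of $(1-s)F+s(\cdot-\xi)$, $0\le s\le1$, therefore have no zero on a small sphere around $\xi$. They join $N_F$ to $\zeta\mapsto\zeta-\xi$, so the index is one.

*Step 2: the total degree is one.* Taking $\xi=0$ in (3) and using (5), we get

$$\rho\|\zeta\|^2\le\|(\zeta\circ F(\zeta))_+\|+\|F(0)\|\,\|\zeta\|.\tag{10}$$

A solution for $(1-s)F+sI$ with $0\le s<1$ satisfies $\zeta\circ F(\zeta)\preceq0$, and hence $\|\zeta\|\le\|F(0)\|/\rho$. At $s=1$ the natural map is the identity. Thus $N_F$ has degree one on a large ball containing all its zeros. By Step 1, it has exactly one zero $\zeta^*$.

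*Step 3: the error bound.* The ratio $R(\zeta,F(\zeta))/\|\zeta-\zeta^*\|^2$ is continuous and positive for $\zeta\ne\zeta^*$. Its lower limit at infinity is positive by (10). By Lemma 3.1 and (3), the corresponding ratio for $G$ has a positive lower limit at $\zeta^*$. Since $G\le\sqrt rR$, this proves (2).

If $V$ is simple, then $\Phi^\sharp(0,Z)=\operatorname{tr}(Z)/r$. Thus

$$r\rho\|\zeta\|^2\le\langle\zeta,F(\zeta)\rangle+\|F(0)\|\|\zeta\|,$$

and the same argument applies to $G$. □

## 4 Counterexamples under Weaker Conditions

Our examples differ from a translation only in one direction and only on a small ball. The construction uses two familiar devices, a rank-one secant update and a logarithmic cutoff. For a fixed test $\Phi$, call $(\xi,g,h)\in V^3$ *admissible* if

$$\Phi\big(\xi,\ \omega\circ(\omega-\langle g,\omega\rangle h)\big)>0\qquad\forall\omega\neq0.\tag{11}$$

The first lemma turns this condition at one point into the global property (3).

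**Lemma 4.1** *Let $(\xi,g,h)$ be admissible. Let $\beta$ be smooth near $0$, with $\beta(0)=0$ and $\beta'(0)=1$. For every small $\varepsilon>0$ there is a smooth $\chi:V\to[0,1]$, equal to $1$ near $\xi$ and to $0$ for $\|\zeta-\xi\|\ge\varepsilon$, such that*

$$F(\zeta)=\zeta-z-\varphi(\zeta)h,\qquad\varphi(\zeta)=\chi(\zeta)\,\beta(\langle g,\zeta-\xi\rangle),\tag{12}$$

*has the uniform $\Phi$-property for every $z\in V$. Here $\varphi$ is extended by zero, so $F$ is $C^\infty$ and globally Lipschitz.*

*Proof* Inequality (11) remains true when $g$ is replaced by $sg$ with $0\le s\le1$. Indeed, the new product is $s$ times the old one plus $(1-s)\omega^2$, so (T1) and (T2) apply if $s>0$, and (T3) applies if $s=0$.

By lower semicontinuity and compactness, there are $\rho,\delta>0$ such that

$$\Phi\big(\xi',\omega\circ(\omega-\langle\gamma,\omega\rangle h)\big)\ge\rho\|\omega\|^2\tag{13}$$

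whenever $\|\xi'-\xi\|\le\delta$ and $\gamma\in\Gamma$. Here $\Gamma$ is the $\delta$-neighborhood of the segment $[0,g]$, which is convex.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Set

$$\chi(\zeta)=\chi_0\big(\varepsilon\log(\|\zeta-\xi\|/\varepsilon)\big),\qquad\chi(\xi)=1.$$

Then $\|\zeta-\xi\|\,\|\nabla\chi(\zeta)\|=O(\varepsilon)$. Hence, uniformly on $V$,

$$\varphi=O(\varepsilon),\qquad\nabla\varphi=\chi g+O(\varepsilon).$$

Take $\varepsilon<\delta/2$ so small that $\nabla\varphi\in\Gamma$ and $|\varphi|\,\|h\|\le\delta/4$ everywhere.

Let $\omega=\zeta-\xi'$. Averaging $\nabla\varphi$ along the segment from $\xi'$ to $\zeta$ gives

$$F(\zeta)-F(\xi')=\omega-\langle\gamma,\omega\rangle h\quad\text{for some }\gamma\in\Gamma.$$

If $\|\xi'-\xi\|\le\delta$, then (13) is the required inequality. Otherwise $\varphi(\xi')=0$, and either $\varphi(\zeta)=0$ or $\|\omega\|\ge\delta/2$. In both cases $\langle\omega,F(\zeta)-F(\xi')\rangle\ge\|\omega\|^2/2$. By (T3), property (3) holds with modulus $\min\{\rho,1/(2r)\}$. □

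We say that $\Phi$ *fails* if both of the following hold.

- **(A)** Some mapping of the form (12) has the uniform $\Phi$-property and an arc of solutions.
- **(B)** For every continuous $\psi:V\times V\to\mathbb R_+$ vanishing on $\mathcal C$, some mapping of the form (12) has the uniform $\Phi$-property, exactly one solution $\zeta^*$, and points $\zeta_k\to\zeta^*$, $\zeta_k\ne\zeta^*$, with
$$\psi(\zeta_k,F(\zeta_k))=o(\|\zeta_k-\zeta^*\|^N)\quad\text{for every }N.$$

**Lemma 4.2** *Let $(\xi,\eta)\in\mathcal C$ with $\xi+\eta\in\operatorname{int}\mathcal K$. Suppose that*

$$\xi\circ v+\eta\circ d=0,\qquad\langle g,d\rangle=1,$$

*and that $(\xi,g,d-v)$ is admissible. Then $\Phi$ fails.*

*Proof* Put $z=\xi-\eta$ and $h=d-v$, and define

$$x(t)=(z+th)_+,\qquad y(t)=x(t)-z-th .$$

This curve lies in $\mathcal C$ and passes through $(\xi,\eta)$ at $t=0$. It is smooth near $t=0$, because $z_+=\frac12(z+(z^2)^{1/2})$ and $z^2\in\operatorname{int}\mathcal K$. Differentiating $x(t)\circ y(t)=0$ gives

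$$(\xi+\eta)\circ x'(0)=\xi\circ h=(\xi+\eta)\circ d.$$

So $x'(0)=d\neq0$, and $\ell(t)=\langle g,x(t)-\xi\rangle$ satisfies $\ell(0)=0$ and $\ell'(0)=1$.

Given a smooth $\theta$ with $\theta(0)=\theta'(0)=0$, define $\beta$ by $\beta(\ell(t))=t-\theta(t)$ on a small interval $|t|\le t_0$. Apply Lemma 4.1, with $\varepsilon$ so small that $|\varphi|\le t_0$.

A point $\zeta$ solves (1) exactly when $\zeta=(\zeta-F(\zeta))_+=x(\varphi(\zeta))$. The solutions are therefore precisely the points $x(t)$ with

$$|t|\le t_0,\qquad t=\chi(x(t))\,(t-\theta(t)).\tag{14}$$

For $\theta=0$, every small $t$ satisfies (14). This proves (A).

For (B), note that the curve does not depend on $\theta$. Choose $\delta_k\in(0,1)$ such that

$$\psi\big(x(1/k),\,y(1/k)+sh\big)\le2^{-k}\qquad(0\le s\le\delta_k).$$

Let $E(s)=\exp(-1/s)$ for $s>0$ and $E(s)=0$ otherwise. Let $\theta$ be the odd function given for $t\ge0$ by

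$$\theta(t)=\sum_{j\ge1}2^{-j}\min\{\delta_1,\dots,\delta_j\}\,E(t-1/j).$$

It is smooth, all its derivatives vanish at $0$, and $\theta(1/k)\le\delta_k$. Also $\theta(t)/t>0$ for $t\ne0$. Since $0\le\chi\le1$, equation (14) forces $t=0$. Thus $\xi$ is the only solution.

For large $k$, the point $\zeta_k=x(1/k)$ satisfies $F(\zeta_k)=y(1/k)+\theta(1/k)h$. Hence $\psi(\zeta_k,F(\zeta_k))\le2^{-k}$, whereas $k\|\zeta_k-\xi\|\to\|d\|>0$. □

It remains to produce the data of Lemma 4.2. The next two lemmas deal with the two conditions in (6), respectively.

**Lemma 4.3** *Let $\xi\in\mathcal K$, and let $f$ be an idempotent with $f\circ\xi=0$. If $\Phi(\xi,W)>0$ for some $W\in V(f,\frac12)$, then $\Phi$ fails.*

*Proof* Put $q=e-f$ and $v=2W$. Since $W\neq0$, we have $q\ne0$. Also $\langle q,v\rangle=0$ and $q\circ v=W$. For small $\delta\ge0$, define

$$\xi_\delta=\xi+\delta q,\qquad d_\delta=q-4\delta\,\xi_\delta\circ W,\qquad g_\delta=\frac{d_\delta+v}{\langle d_\delta+v,d_\delta\rangle}.$$

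For the triple $(\xi,g_0,q-v)$, the product in (11) has trace

$$\|\omega\|^2+\frac{\langle v,\omega\rangle^2-\langle q,\omega\rangle^2}{\|q\|^2}.$$

This is positive unless $\omega$ is a multiple of $q$. For $\omega=sq$, the product equals $s^2W$. The triple is therefore admissible, by (T3) and the hypothesis.

By lower semicontinuity and compactness of the unit sphere, $(\xi_\delta,g_\delta,d_\delta-v)$ is admissible for some $\delta>0$. Put $\eta=f/\delta$. Then $(\xi_\delta,\eta)\in\mathcal C$ and $\xi_\delta+\eta\in\operatorname{int}\mathcal K$. Since $\xi_\delta\circ W\in V(f,\frac12)$,

$$\eta\circ d_\delta=-2\,\xi_\delta\circ W=-\xi_\delta\circ v .$$

Lemma 4.2 now applies. □

**Lemma 4.4** *Suppose that $a\in\mathcal K$, $\langle a,\cdot\rangle\le\Phi(\xi,\cdot)$ and $\langle a,d\circ v\rangle>0$. Then $(\xi,g,d-v)$ is admissible for some $g$ with $\langle g,d\rangle=1$.*

*Proof* By (T3), the hypotheses persist if $a$ is replaced by $(1-\varepsilon)a+\varepsilon e/r$ for small $\varepsilon>0$. We may thus assume that $[x,y]=\langle a,x\circ y\rangle$ is an inner product, with $[d,v]>0$. Define $g$ by

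$$\langle g,\omega\rangle=\frac{[d+v,\omega]}{[d+v,d]}.$$

The left side of (11) is then at least

$$[\omega,\omega]+\frac{[v,\omega]^2-[d,\omega]^2}{[d,d]+[d,v]},$$

which is positive for $\omega\neq0$ by the Cauchy–Schwarz inequality. □

**Proposition 4.1** *Suppose that $\mathcal K$ is a product of second-order cones or that the test $\Phi$ is convex. If $\Phi(\xi,Z)>\Phi^\sharp(\xi,Z)$ for some $(\xi,Z)$, then $\Phi$ fails.*

*Proof* By (5), $\xi\in\mathcal K$. Let $p$ be its support and $c=e-p$.

*Products of second-order cones.* By (T1), we may assume $\Phi^\sharp(\xi,Z)=0<\Phi(\xi,Z)$. In each factor we find an idempotent $f^j$ annihilating $\xi^j$, and $W^j\in V(f^j,\frac12)$, with $Z^j\preceq W^j$.

- If $r_j=1$ or $c^j=0$, then $Z^j\preceq0$. Take $f^j=W^j=0$.
- If $r_j=2$ and $\xi^j$ is a nonzero boundary point, then $\langle p^j,Z\rangle\le0$ and $\langle c^j,Z\rangle\le0$. Take $f^j=c^j$, and let $W^j$ be the component of $Z^j$ in $V(c^j,\frac12)$.
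- If $r_j=2$ and $\xi^j=0$, then $\operatorname{tr}Z^j\le0$. Let $W^j$ be the traceless part of $Z^j$. It is a multiple of $u-u'$ for a frame $\{u,u'\}$, so take $f^j=u_{\pi/4}$ from (4).

Put $f=\sum f^j$ and $W=\sum W^j$. Then $\Phi(\xi,W)>0$ by (T2), and Lemma 4.3 applies.

*Convex tests.* Since $\Phi(\xi,\cdot)$ is sublinear, there is $a$ with $\langle a,\cdot\rangle\le\Phi(\xi,\cdot)$ and equality at $Z$. By (5), $a\in\mathcal K$ and $\operatorname{tr}a=1$. By the hypothesis, $a\notin B(\xi)$.

Suppose that $a$ has a nonzero component $W$ in $V(f,\frac12)$ for some idempotent $f$ with $f\circ\xi=0$. Then $\Phi(\xi,W)\ge\|W\|^2>0$, and Lemma 4.3 applies. We may therefore assume that all these components vanish.

Taking $f=c^j\ne0$ gives $a^j=a_1+a_0$ with $a_1\in V(p^j,1)$ and $a_0\in V(c^j,1)$. Let $u,u'$ be two members of a frame of $a_0$ in $V(c^j,1)$. Taking $f=u_{\pi/4}$ gives $\langle a,u-u'\rangle=0$. Hence $a_0=\alpha_jc^j$, and the first condition in (6) holds in every factor.

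The second condition must then be violated for some $j$ with $c^j\ne0$. Thus there is a primitive idempotent $u\in V(p^j,1)$ with

$$\langle a^j\circ\xi^j+\alpha_j\xi^j,u\rangle<0 .$$

Choose a primitive idempotent $u'\in V(c^j,1)$, and take $w$ from Property 2.1(d). Then $w\in V(p,\frac12)$, and Lemma 2.2, applied in $V^j$, gives $\langle a\circ w,\xi\circ w\rangle<0$. Put

$$\eta=c,\qquad d=2\,\xi\circ w,\qquad v=-w .$$

Then $(\xi,\eta)\in\mathcal C$ and $\xi+\eta\in\operatorname{int}\mathcal K$. Moreover $\xi\circ v+\eta\circ d=0$ and $\langle a,d\circ v\rangle>0$. Lemmas 4.4 and 4.2 complete the proof. □

**Theorem 4.1** *Let $\Phi$ be a test. Suppose that $\mathcal K$ is a product of second-order cones or that $\Phi$ is convex. The following are equivalent.*

(a) *$\Phi\le\Phi^\sharp$.*

(b) *For every continuous $F$ with the uniform $\Phi$-property, problem (1) has a solution $\zeta^*$ satisfying (2) for some $\tau>0$.*

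(c) *For every smooth Lipschitz $F$ with the uniform $\Phi$-property, problem (1) has at most one solution.*

(d) *There is a continuous $\psi\ge0$ vanishing on $\mathcal C$ such that, for every smooth Lipschitz $F$ with the uniform $\Phi$-property and a unique solution $\zeta^*$,*
$$\|\zeta-\zeta^*\|^N\le C\,\psi(\zeta,F(\zeta))\quad\text{near }\zeta^*,$$
*where $C,N>0$ may depend on $F$.*

*Proof* By Proposition 3.1, (a) implies (b), (c) and (d). If (a) is false, then $\Phi$ fails by Proposition 4.1. Statement (A) contradicts (b) and (c), and statement (B) contradicts (d). □

Combining the theorem with (7) and (8) gives the following limits.

**Corollary 4.1** *Let $\Phi$ and $\mathcal K$ be as in Theorem 4.1.*

(a) *On $\mathcal K^n$ with $n\ge3$, the test $\Phi$ guarantees (2) if and only if $\Phi(\xi,\cdot)\le\Phi^*(\xi,\cdot)$ at every $\xi\in\partial\mathcal K^n$.*

(b) *If $\Phi$ does not depend on $\xi$, it guarantees (2) if and only if $\Phi\le\Phi^{\rm car}$. For simple $V$, the only such test is that of strong monotonicity.*

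(c) *If $\Phi$ guarantees (2), every affine mapping with the uniform $\Phi$-property has the uniform Cartesian $P$-property.*

For (c), it suffices to take $\xi=0$ in (3).

## 5 Final Remarks

On a single second-order cone of dimension at least three, Corollary 4.1(a) shows how far the hypothesis of [1] can be improved within the family of tests. Off the boundary it can be relaxed all the way to the uniform Jordan $P$-property, and on the boundary it cannot be relaxed at all. For instance, $(1-\varepsilon)\Phi^*+\varepsilon\lambda_{\max}$ fails for every $\varepsilon\in(0,1]$, whichever continuous merit function is used.

The uniform $\Phi^\sharp$-property does admit new mappings, and in higher rank the gain can occur on the boundary. In the algebra of real symmetric $3\times3$ matrices, take

$$\xi=\begin{pmatrix}1&0&0\\0&\frac14&0\\0&0&0\end{pmatrix},\qquad a=\begin{pmatrix}\frac12&\frac25&0\\ \frac25&\frac12&0\\0&0&0\end{pmatrix},\qquad v=\begin{pmatrix}-\frac12&1&0\\1&-\frac12&0\\0&0&-\frac12\end{pmatrix}.$$

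Then $a\in B(\xi)$ and $\langle a,v\rangle=\frac3{10}$. Apply Lemma 4.4 with $d=e$, and then Lemma 4.1 with $\beta(t)=t$ and $z=\xi$. The resulting smooth $F$ has the uniform $\Phi^\sharp$-property, and $F(\xi+te)=tv$ for small $t$.

For $\zeta=\xi+te$, the product in (3) is $t^2v$, whose diagonal is negative. Thus $F$ satisfies (2), although monotonicity, the uniform Cartesian $P$-property and the uniform $P^*$-property are all violated at its solution $\xi\in\partial\mathcal K$. Deleting the last row and column gives such an example on $\mathcal K^3$, with an interior solution.

The results have three limitations. Theorem 4.1 classifies hypotheses of the form (3), so an individual mapping may satisfy (2) without the uniform $\Phi^\sharp$-property. The constant $\tau$ in Proposition 3.1 comes from compactness, whereas the constant in [1] is explicit. Finally, we have not classified nonconvex tests when $V$ has a simple factor of rank at least three.
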